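# A Universality Theorem for the Pessimistic Semivectorial Bilevel Optimization Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper concerns the pessimistic bilevel problem whose lower level is a nondegenerate linear multiobjective program. It shows that arbitrary semialgebraic behaviour occurs in such problems and survives perturbation of all the data. Given an open semialgebraic germ defined over the rationals, we construct a problem with nine criteria, a twelve-dimensional lower level polytope and a convex upper level objective. In every $C^2$-small perturbation of it there is a decision whose improvements project, under a submersion, exactly onto the given germ. The numbers of leader variables and of constraints depend on the germ. Consequently, with Pareto reactions, descent arcs of a fixed order do not detect non-optimality even for generic data, and recognizing stable local minimizers is $\forall\mathbb R$-hard. A related result on $\varepsilon$-optimal decisions also covers weakly efficient reactions.

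**Key words:** *bilevel optimization, multiobjective optimization, pessimistic formulation, optimality conditions, genericity, universality*

**Mathematics Subject Classification:** *90C29, 90C31, 90C46, 14P10*

## 1 Introduction

In a semivectorial bilevel problem, the follower answers the leader's decision with an efficient solution of a vector optimization problem. The leader may count on the best such answer (the optimistic case) or guard against the worst (the pessimistic case).

Bonnel [3] derived necessary conditions for the optimistic case from a contingent derivative, and expressed them through the simplex tableau when the lower level is linear. For the pessimistic case with a linear lower level, he observed that the inner maximization is combinatorial if the upper objective is quasi-convex in the follower's variable. He left open the conditions with respect to the leader's variable.

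We take up this question in his setting:

$$(\mathrm{PBL}_\sigma)\qquad \underset{x}{\text{minimize}}\quad \varphi_\sigma(x)=\max\{f(x,y)\mid y\in\Psi_\sigma(x)\}.$$

Here $x\in\Omega\subseteq\mathbb R^k$, and $\Psi_\sigma(x)$ is the set of weakly efficient ($\sigma=\mathrm w$), efficient ($\sigma=\mathrm e$) or properly efficient ($\sigma=\mathrm p$) solutions of

$$\text{MINIMIZE}_{\mathbb R^r_+}\ C(x)y\quad\text{subject to}\quad y\in S(x)=\{y\in\mathbb R^p\mid A(x)y=b(x),\ y\geqslant0\},$$

where $A(x)$ has $m$ rows.

Necessary conditions for pessimistic problems have since been obtained under qualification assumptions, in the scalar case [5] and in the semivectorial case [9]. See also the recent reformulation in [15]. One would like an explicit test which is also sufficient, at least for typical data. Generic nonlinear programs have such a test, of first and second order [14]. Related genericity theorems hold for complementarity constraints [12] and for optimistic bilevel programs [1, 8].

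Our main result (Theorem 1) shows that genericity brings no such simplification to $(\mathrm{PBL}_{\mathrm e})$. For every open semialgebraic set $W$ defined over $\mathbb Q$, there is a nonempty $C^2$-**open** set of problems, each having a point $x_0$ near which the better decisions project exactly onto the germ of $W$ at $0$. The number of criteria is always $9$ and the dimension of $S(x)$ is always $12$, while $k$ and $p$ depend on $W$. The nondegeneracy hypotheses $(H1)$ and $(H2)$ of [3] hold at every $x$. We obtain the following consequences.

- For each $N$, all the problems in some open set have a non-optimal point at which quadratic growth holds on all but a fraction $O(\rho^N)$ of the ball of radius $\rho$. No descent arc of order $N$ starts there.
- Recognizing a local minimizer is $\forall\mathbb R$-hard, even if the minimizer is promised to have quadratic growth and to persist under perturbation.
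- By a companion result (Theorem 2), for each $N$ there is an open set of problems whose $\varepsilon$-optimal decisions have volume $O(\varepsilon^N)$, for all three values of $\sigma$.

With a single criterion, the first phenomenon disappears under a generic perturbation (Proposition 2).

The closest earlier results concern specially chosen data. Bolte, Le, Pauwels and Vaiter [2] represent arbitrary semialgebraic functions as value functions of polynomial bilevel programs. Checking local optimality in linear bilevel programs is NP-hard [17], and Datta [4] proves a universality theorem for Nash equilibria. The new feature here is stability under perturbation. That lower level regularity assumptions can fail in a stable way is discussed in [7]. On an open dense set of parameters the efficient set varies smoothly [16], but we shall force the candidate minimizer to lie at a singular parameter.

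The proof uses von Staudt's geometric arithmetic, the passage from incidences to strict inequalities due to Mnëv [10] and Shor [13], and the neighborliness of the moment curve [6]. To these we add three steps: a construction using only positive linear dependences, its realization by efficient vertices, and a second construction which holds the candidate minimizer at the singular configuration.

## 2 Preliminaries

We assume that, for every $x\in\Omega$:

- $(H1)$ $A(x)$ has rank $m$;
- $(H2)$ every feasible basis is nondegenerate;
- $(H3)$ $S(x)$ is nonempty and bounded.

Then $S(x)$ is a simple polytope of dimension $p-m$. A small change of $(A,b)$ preserves these properties and the list of feasible bases, and moves the vertices analytically. Each $\Psi_\sigma(x)$ is a union of faces, and $\Psi_{\mathrm p}=\Psi_{\mathrm e}$. We write $\varphi=\varphi_{\mathrm e}=\varphi_{\mathrm p}$.

A *model problem* is a problem satisfying $(H1)$–$(H3)$ on an open ball $\Omega$ centered at $0$, with

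$$r=9,\qquad p-m=12,\qquad A,\ b\ \text{affine},\qquad C\ \text{constant},\qquad f\ \text{convex and } C^\infty .$$

We also require the closure of $\bigcup_xS(x)$ to lie in an open ball $Y_0$. A *$\delta$-perturbation* adds to $f,A,b,C$ arbitrary functions of $C^2$ norm at most $\delta$, on $\Omega\times Y_0$ or $\Omega$ as appropriate.

A *descent arc of order $N$* at $x_0$ is an arc $x(s)=x_0+O(s)$ such that every arc $\tilde x(s)=x(s)+o(s^N)$ satisfies $\varphi(\tilde x(s))<\varphi(x_0)$ for small $s>0$. Thus descent is decided by the expansion of the arc up to order $N$.

An *open semialgebraic set* will mean a set $W=\bigcap_i\bigcup_j\{q_{ij}>0\}\subseteq\mathbb R^\nu$ given by finitely many polynomials with rational coefficients. We call it *basic* if $W=\{q_1>0,\dots,q_L>0\}$ with $q_l(0)=0$ for all $l$.

**Remark 1.** Every such $W$ is the projection of the basic set
$$\Big\{(\xi,s)\ \Big|\ s_{ij}>0,\ \ \sum_js_{ij}q_{ij}(\xi)>0\ \text{ for all } i,j\Big\},$$
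and $s$ can be taken arbitrarily small. It will therefore suffice to prove Theorems 1 and 2 for basic sets.

**Lemma 1.** *Let $\omega$ be a smooth submersion from a neighborhood of $\alpha^0\in\mathbb R^k$ to $\mathbb R^l$, with $\omega(\alpha^0)=0$. Let $K\subseteq\mathbb R^l$ be a closed cone, and let $\ell$ be a linear form positive on $K\setminus\{0\}$. Put $G=\ell\circ\omega$ and*
$$f_0(x)=\nabla G(\alpha^0)\cdot x+\Lambda\|x\|^2,\qquad \Lambda>\|\nabla^2G(\alpha^0)\|.\tag{1}$$
*For every sufficiently small closed ball $X_0\subset\Omega$ centered at $0$, there is $\kappa>0$ with the following property. If $\alpha(\cdot)$ and $F$ are sufficiently $C^2$-close on $\Omega$ to $\alpha^0+x$ and $f_0+1$, then there is $x_0\in\operatorname{int}X_0$ with $\omega(\alpha(x_0))=0$ such that*
$$F(x)\geqslant F(x_0)+\kappa\big(\|x-x_0\|^2+\|\omega(\alpha(x))\|\big)\tag{2}$$
*whenever $x\in X_0$ and $\omega(\alpha(x))\in K$. The point $x_0$ tends to $0$ with the $C^2$ distance, and equals $0$ when that distance is zero.*

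*Proof.* Complete $\omega$ to local coordinates $(\eta,\omega)$ centered at $\alpha^0$. Composing with $\alpha(\cdot)$, regard $F$ as a function of $(\eta,\omega)$ on a fixed product of small balls.

Since $G$ vanishes on $\{\omega=0\}$, the restriction of $f_0(\alpha-\alpha^0)$ to this manifold has zero gradient and positive definite Hessian at $\alpha^0$. Hence $F(\cdot,0)$ is uniformly strongly convex, with a minimizer $\eta_0$ near $0$. Let $x_0$ correspond to $(\eta_0,0)$.

The $\omega$-gradient of $F$ is close to $\ell$, so $F(\eta,\omega)\geqslant F(\eta,0)+\kappa'\|\omega\|$ for $\omega\in K$, with a fixed $\kappa'>0$. The two estimates give (2). □

## 3 The Universality Theorem

### 3.1 Some Results about Vector Configurations

Let $n\in\{3,4\}$. A *positive circuit* is a family of $n$ vectors of $\mathbb R^n$ which has rank $n-1$ and satisfies a linear relation with all coefficients positive.

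A *construction* is a finite sequence $v^0=(v^0_j)$ of nonzero rational vectors, each declared *free* or *bound*. A bound index $j$ comes with $n-1$ sets $I_{j,1},\dots,I_{j,n-1}$, each consisting of $n-1$ earlier indices, such that:

- each $I_{j,l}\cup\{j\}$ indexes a positive circuit;
- the hyperplanes spanned by the sets $I_{j,l}$ meet exactly in $\mathbb Rv_j^0$.

A *realization* is a sequence $v$ near $v^0$ in which all these circuits remain dependent. Its free vectors are arbitrary, and they determine its bound vectors up to positive factors. The determinants of the circuits have independent differentials with respect to the bound vectors, because their Jacobian is block triangular with blocks of full row rank.

A *change of frame* is a transformation $v_j\mapsto s_j\Gamma v_j$, with $s_j$ near $1$ and $\Gamma$ near the identity matrix. A function unchanged by these transformations is called *invariant*. Put $c=(0,0,0,1)$.

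**Lemma 2.** *Let $w_1,\dots,w_L:\mathbb R^\nu\to\mathbb R^n$ be polynomial maps over $\mathbb Q$, each $w_l(0)$ being nonzero with last coordinate zero. There are a construction $v^0$, distinct indices $j_l$, and an invariant analytic submersion $\pi$ into $\mathbb R^\nu$, depending only on the free vectors, such that $\pi(v^0)=0$ and every realization satisfies*
$$v_{j_l}=s_l\,\Gamma\,w_l(\pi(v)).\tag{3}$$
*Here $s_l$ and $\Gamma$ are analytic in $v$ and equal $1$ and the identity at $v^0$. If $n=4$, none of the hyperplanes of the construction contains $c$.*

*Proof.* We work in projective space. Positions refer to $v^0$, all choices are rational, and conditions involving $c$ are ignored if $n=3$. Call a point *available* if two vectors of the construction span its two opposite rays in every realization.

(a) *An available point can be added at any rational position $[v]\ne[c]$, as a submersive function of new free vectors.*

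Choose hyperplanes $H_1,\dots,H_{n-1}$ avoiding $c$ and meeting in $\mathbb Rv$. In each $H_l$ take, as free vectors, a basis $I_l$ whose open positive cone contains $v$. Bind $-v$ to these bases.

Next choose a basis $I_l'$ of $H_l$, close to $-v$, whose open positive cone contains $-v$. Each $v'\in I'_l$ forms a positive circuit with $I_l$. Bind it to $I_l$ and to $n-2$ further sets of new free vectors, chosen in the same way around $-v'$. In every realization, $I_l'$ and $I_l$ span the same hyperplane. Binding $v$ to the sets $I_l'$ therefore gives the opposite ray.

Applying a common linear map to the $I_l$ moves the point arbitrarily, which proves submersivity.

(b) *If $n-1$ hyperplanes avoid $c$, are each spanned by $n-1$ available points, and meet in one point $P$, then $P$ can be made available.*

Suppose first that $P$ has no zero coordinate in any of the spanning bases. For either ray of $P$, choose the signs of the basis vectors so as to obtain positive circuits, and bind that ray to them.

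In general, first replace the basis of each hyperplane $H$ by $n-1$ points of $H$ in general position. Each of these is made available by the case just treated, as the intersection of $H$ with $n-2$ hyperplanes spanned by points supplied by (a).

(c) *In a plane spanned by available points and avoiding $c$, the intersection of two distinct lines joining available points can be made available.*

For $n=3$ this is (b). For $n=4$, join both lines to a generic point supplied by (a), and apply (b) to the two resulting planes and the given one.

(d) Use (a) to introduce a projective frame. Choose it generically, so that $[c]$ and all $[w_l(0)]$ are finite in the associated affine coordinates, and each coordinate of $[c]$ differs from $0$, from $1$ and from the corresponding coordinate of every $[w_l(0)]$. In a realization, coordinates are taken in the displaced frame. Let $\Gamma$ be the matrix of trace $n$ carrying the initial frame to it.

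Add $\nu$ further points by (a), with first coordinate initially $0$, and let $\pi$ list their first coordinates. This is an invariant submersion. A hyperplane through an available finite point and parallel to a coordinate hyperplane is spanned by that point and $n-2$ points of the frame. So (b) gives the points with coordinates in $\{0,1\}$, and the numbers $\pi_i$ on the first axis.

In a coordinate plane, (c) lets us intersect horizontals, verticals, the diagonal and its parallels. We can thus move numbers between axes and perform von Staudt's operations:

- the parallel to the diagonal through $(0,a)$ contains $(b,a+b)$;
- the parallel to the diagonal through $(b,a)$ contains $(0,a-b)$;
- the line through the origin and $(1,a)$ contains $(b,ab)$;
- for $b\neq0$, the line through the origin and $(b,a)$ contains $(1,a/b)$.

In each case the new point is cut out by a vertical, so none of these operations degenerates.

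The affine coordinates of $[w_l(\xi)]$ in the initial frame are rational functions over $\mathbb Q$ whose denominators do not vanish at $0$. Construct their values at $\xi=\pi$ on the axes. Then use (b) to append the point with these coordinates, taking $w_l(0)$ as one of its two initial vectors. This gives (3). □

For a configuration $a$ in $\mathbb R^3$ and an ordered triple $\tau=(i,j,l)$, put $D_\tau(a)=\det(a_i,a_j,a_l)$.

**Lemma 3.** *Let $W\subseteq\mathbb R^\nu$ be basic. There are a rational configuration $a^0$ of nonzero vectors of $\mathbb R^3$, lists $\mathcal T_0\subseteq\mathcal T$ of ordered triples which are positive circuits at $a^0$, and an invariant analytic map $\pi$ with $\pi(a^0)=0$, such that the following hold near $a^0$. Write*
$$\mathcal A=\{a\mid D_\tau(a)>0\ \text{ for all }\tau\in\mathcal T\},\qquad \omega_0=\big(\pi,(D_\tau)_{\tau\in\mathcal T_0}\big).$$

(i) *$\omega_0$ is a submersion.*

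(ii) *$\pi(\mathcal A)\subseteq W$.*

(iii) *If $\omega_0(a')=0$ and $V$ is a neighborhood of $a'$, then $\pi(\mathcal A\cap V)$ contains all points of $W$ sufficiently close to $0$.*

*Proof.* Apply Lemma 2 to the maps $(1,0,0)$, $(0,1,0)$ and $(-1,-1,q_l(\xi))$, $l=1,\dots,L$. The first two together with any of the others give a *final triple*. It is a positive circuit at $v^0$, and by (3) its determinant in a realization has the sign of $q_l(\pi)$.

Replace each bound vector $v_j$ by a *cluster* of four vectors $v_j^\epsilon$, $\epsilon\in\{\pm1\}^2$, all initially equal to $v_j^0$. A free vector is a cluster by itself. This defines $a^0$. For $l=1,2$, impose
$$\epsilon_l\det(u,u',v_j^\epsilon)>0\tag{4}$$
for all $u,u'$ in the two respective clusters indexed by $I_{j,l}$. Also require each final determinant to be positive for all choices from its three clusters. Absorbing signs into the order of the triples gives $\mathcal T$.

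Form $\mathcal T_0$ by keeping one inequality (4) for each $(j,\epsilon,l)$. Block triangularity proves (i).

Let $a\in\mathcal A$. We build inductively a realization $\hat v$ with each $\hat v_j$ in the convex hull of its cluster. For bound $j$, let $L_1,L_2$ be the linear forms $\det(\hat v_i,\hat v_{i'},\cdot)$ associated with $I_{j,1},I_{j,2}$. By (4) and multilinearity, $(L_1,L_2)$ maps the four vectors $v_j^\epsilon$ into the four open quadrants. Some convex combination $\hat v_j$ is therefore mapped to $0$, which completes the induction. By multilinearity again, the final determinants of $\hat v$ are positive. This proves (ii).

If $\omega_0(a')=0$, induction shows that each cluster lies on one ray, and that these rays form a realization. Given $\xi\in W$ near $0$, move this realization slightly so that $\pi=\xi$, keeping each cluster on its ray. The final inequalities now hold.

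Treat the bound indices in decreasing order. When $j$ is treated, the earlier clusters still lie on rays. An arbitrarily small displacement of the $v_j^\epsilon$ therefore gives all the inequalities (4) for $j$. Take it small enough to preserve the strict inequalities already obtained. This proves (iii). □

### 3.2 Systems of Four Half-Spaces

Write vectors of $\mathbb R^4$ as $\alpha_i=(a_i,h_i)$, with *normal* $a_i\in\mathbb R^3$ and *offset* $h_i\in\mathbb R$. For a set $J$ of four indices whose normals span $\mathbb R^3$, consider the system in $u\in\mathbb R^3$
$$(S_J)\qquad a_i\cdot u+h_i\geqslant0\quad(i\in J).$$
The relation $\sum\mu_ia_i=0$ is unique up to a factor. By Farkas' lemma, $(S_J)$ is unsolvable exactly when it can be chosen with $\mu\geqslant0$ and $\sum\mu_ih_i<0$. We need two types of systems, considered near a configuration $\alpha^0$.

**Type I.** The vectors $\alpha_i^0$, $i\in J$, form a positive circuit whose span avoids $c$. Their normals then span $\mathbb R^3$, and we can take $\mu=\mu(a)>0$ analytic. The function $g_J=\sum\mu_ih_i$ is a nonvanishing multiple of $\det(\alpha_i)_{i\in J}$, and
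$$(S_J)\text{ is solvable}\iff g_J\geqslant0.\tag{5}$$

**Type II.** The normals indexed by $\tau=(i,j,l)$ form a positive circuit at $\alpha^0$. The set $J_\tau$ consists of $i,j,l$ and a new index, also denoted $\tau$, with $a_\tau^0=a_i^0\times a_j^0$. Write the relation as
$$\mu_ia_i+\mu_ja_j+a_l+\mu_\tau a_\tau=0,$$
and put $\gamma_\tau=\mu_ih_i+\mu_jh_j+h_l+\mu_\tau h_\tau$. Here $\mu_i,\mu_j>0$, and $\mu_\tau=-D_\tau/\det(a_i,a_j,a_\tau)$ has a positive denominator. Hence
$$(S_{J_\tau})\text{ is solvable}\iff D_\tau>0\ \text{ or }\ \gamma_\tau\geqslant0.\tag{6}$$
If $D_\tau>0$, Gordan's theorem gives a solution with all four inequalities strict.

### 3.3 Back to the Bilevel Problem

The next proposition is the source of stability. A perturbation of the problem changes the way the half-spaces depend on $x$, but it leaves the conditions imposed on them intact.

**Proposition 1.** *Let $\alpha^0\in(\mathbb R^4)^T$, and let $\mathcal J$ be a family of four-element index sets whose normals span $\mathbb R^3$. Let $f_0$ be smooth and convex on $\mathbb R^{4T}$. There is a model problem with $k=4T$ such that, for small $\delta$, every $\delta$-perturbation satisfies $(H1)$–$(H3)$ and admits $C^2$ maps $\alpha(\cdot)$ and $F$ on $\Omega$ with*
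$$\begin{cases}\varphi(x)=F(x)&\text{if all }(S_J),\ J\in\mathcal J,\text{ are solvable at }\alpha(x),\\ \varphi(x)\geqslant F(x)+1&\text{otherwise.}\end{cases}\tag{7}$$
*The same holds for $\varphi_{\mathrm w}$, with strict inequalities in the systems. The maps $\alpha(\cdot)$ and $F$ equal $\alpha^0+x$ and $f_0+1$ for $\delta=0$, and converge to these in $C^2$ as $\delta\to0$.*

*Proof.* *Step 1: the polytope.* Use coordinates $(u,t,z)\in\mathbb R^3\times\mathbb R\times\mathbb R^8$, and take the nine criteria $z_0,\dots,z_7,-t$. Impose
$$s_i:=\alpha_i^0\cdot(u,t)+\sum_{l=0}^7i^lz_l+i^8\geqslant0\qquad(i=1,\dots,T).\tag{8}$$
For $J\in\mathcal J$, the coefficients of the monic polynomial $\prod_{j\in J}(\,\cdot-j)^2$ give a point $P_J=(0,0,z_J)$ with $s_i(P_J)=\prod_{j\in J}(i-j)^2$. Exactly the four constraints in $J$ are active there. Their gradients are independent, by Vandermonde's determinant.

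The affine function $t+\sum_{i\in J}s_i$ vanishes at $P_J$ and has three further properties:

- it is positive at every other $P_{J'}$;
- its $z$-gradient has positive components;
- its $(u,t)$-gradient is positive on the nonzero vectors of the cone
$$Q_J=\{(u,t)\mid t\geqslant0,\ \ \alpha_i^0\cdot(u,t)\geqslant0\ (i\in J)\}.$$

The last property holds because the normals span $\mathbb R^3$. All three persist under small changes of the function and of $\alpha^0$, the last by compactness of the unit sphere.

For each $J$, choose eight nearby affine functions vanishing at $P_J$, whose gradients complete the four active gradients to a basis. Require them to be nonnegative. Each $P_J$ is now a nondegenerate vertex.

All the constraints hold strictly at $P_*=(0,1,z_*)$ if the components of $z_*$ are large. Intersect with a simplex which contains every $P_J$ in its interior, has $P_*$ as a vertex, and has its opposite facet in $\{t=-1\}$.

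Finally, change the constant terms slightly and generically, so that no thirteen constraints are active together. The vertices $P_J$ and $P_*$ persist, and we keep their names. The vertex $P_*$ is the unique minimizer of the last criterion. It is therefore efficient, for these and all nearby data.

*Step 2: the problem.* Replace $\alpha^0$ by $\alpha^0+x$ in (8), with $x$ in a small ball $\Omega$. Let $y$ be the vector of all slacks, beginning with the twelve which vanish at $P_*$. These twelve determine $(u,t,z)$ affinely and independently of $x$. Expressing the other slacks through them gives $A(x)y=b(x)$, with $A,b$ affine. After dropping additive constants, the criteria are $Cy$ with $C$ constant.

For $P=P_*$ and for each $P=P_J$, choose an affine function $\ell_P$ of $(u,t,z)$ which, at $x=0$, equals $1$ at $P$ and is negative at all other vertices. Fix a smooth convex function $\psi$ vanishing on $\mathbb R_-$, with $\psi(1)=1$. Set
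$$f(x,y)=f_0(x)+\chi(y),\qquad \chi=\psi\circ\ell_{P_*}+3\sum_J\psi\circ\ell_{P_J}.$$
For small $\Omega$ this is a model problem.

*Step 3: efficiency after perturbation.* On the perturbed affine space $\{A(x)y=b(x)\}$, keep the three coordinates $u$ and redefine $(z,-t)$ to be the perturbed criteria, up to constants. These still form a coordinate system. Let $(\alpha_i(x),d_i(x))$ be the gradient of the slack $s_i$ in it. This gradient is an analytic function of the data at $x$, so $\alpha(\cdot)$ has the stated convergence, and $d_i(x)>0$.

The perturbed vertex $P_J$ is not efficient exactly when it has a feasible direction $(u,t,z)$ with $t\geqslant0$, $z\leqslant0$ and $(t,z)\ne0$. Such a direction satisfies
$$\alpha_i(x)\cdot(u,t)\geqslant-d_i(x)\cdot z\geqslant0\qquad(i\in J).$$
If $z=0$, then $t>0$ and $u/t$ solves $(S_J)$. If $z\neq0$, the left sides are positive, so we may increase $t$ slightly and again obtain a solution.

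Conversely, let $u$ solve $(S_J)$. Then $(u,1)$ belongs to the perturbed cone $Q_J$. Hence the direction $(u,1,0)$ also respects the eight additional active constraints, and it dominates $P_J$. We conclude that
$$P_J\text{ is not efficient}\iff(S_J)\text{ is solvable at }\alpha(x).$$
Using directions with $t>0$ and $z<0$, the same argument shows that $P_J$ is not weakly efficient exactly when the strict system is solvable.

*Step 4: the value.* Put $F(x)=f(x,P_*(x))$ for the perturbed data. It has the stated convergence. If some $P_J$ is efficient, then $\varphi\geqslant F+1$, since $\chi$ is near $3$ at $P_J$ and near $1$ at $P_*$.

Otherwise, every efficient $y$ is a convex combination of vertices other than the $P_J$, because the efficient set is a union of faces. Let $\lambda$ be the weight of $P_*$ in this combination. Since $\chi$ vanishes at the remaining vertices,
$$\chi(y)\leqslant\chi(P_*)-\tfrac12(1-\lambda),\qquad\|y-P_*\|\leqslant(1-\lambda)\operatorname{diam}Y_0 .$$
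The perturbation of $f$ has Lipschitz constant $O(\delta)$, so $f(x,y)\leqslant F(x)$ for small $\delta$. This proves (7). The weakly efficient case is identical. □

We can now state the main result.

**Theorem 1.** *Let $W\subseteq\mathbb R^\nu$ be an open semialgebraic set defined over $\mathbb Q$. There are a model problem, a closed ball $X_0\subset\Omega$ and numbers $\delta,\kappa>0$ with the following property. For every $\delta$-perturbation there are a point $x_0\in\operatorname{int}X_0$ and a $C^2$ submersion $\Pi$ from a neighborhood of $X_0$ to $\mathbb R^\nu$, with $\Pi(x_0)=0$, such that:*

A. *$\varphi(x)\geqslant\varphi(x_0)+\kappa\|x-x_0\|^2$ for all $x\in X_0$ with $\Pi(x)\notin W$.*

B. *For every neighborhood $V\subseteq X_0$ of $x_0$, the set*
$$\Pi\big(\{x\in V\mid\varphi(x)<\varphi(x_0)\}\big)$$
*is contained in $W$ and coincides with $W$ near $0$.*

C. *If $0\in\operatorname{cl}W$, then*
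$$\liminf_{x\to x_0}\frac{\varphi(x)-\varphi(x_0)}{\|x-x_0\|}<0 .$$

*In particular, $x_0$ is a local minimizer if and only if $0\notin\operatorname{cl}W$. For the unperturbed problem, $x_0=0$.*

*Proof.* By Remark 1, assume that $W$ is basic.

*Step 1: the systems.* Take the configuration of Lemma 3 and append the vectors $a_\tau^0$, $\tau\in\mathcal T$, required for Type II. Call all these indices the *core*. Apply Lemma 2 with $n=4$, one parameter $\theta$, and the maps
$$w_i(\theta)=(a_i^0,\theta)\qquad(i\text{ in the core}).$$
We obtain a construction $\alpha^0$ in $\mathbb R^4$ containing the vectors $(a_i^0,0)$, and an invariant submersion, again denoted $\theta$.

Let $\mathcal J$ consist of the circuits of this construction, which are of Type I, and of the sets $J_\tau$, which are of Type II. Let $g$ be the vector of the Type I functions $g_J$. The realizations form the manifold $\{g=0\}$, and $\omega=(\theta,g)$ is a submersion. Put $M=\{\omega=0\}$.

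By (3), on $M$ the core vectors are $s_i\Gamma(a_i^0,0)$. Any four of them are dependent, and their normals $a$ differ from $a^0$ by a change of frame in $\mathbb R^3$. Therefore
$$\gamma_\tau=0\quad(\tau\in\mathcal T)\qquad\text{and}\qquad\omega_0(a)=0\qquad\text{on }M.\tag{9}$$

*Step 2: the objective.* Take a smooth curve of realizations through $\alpha^0$, parameterized by $\theta$. After a change of frame, its core vectors are exactly $(a_i^0,\theta)$. Its velocity $\zeta_0$ at $\alpha^0$ leaves the core normals fixed and satisfies
$$dg(\zeta_0)=0,\qquad d\theta(\zeta_0)=1,\qquad d\gamma_\tau(\zeta_0)=\mu_i+\mu_j+1>0.$$
By (9) we can write $\gamma_\tau=\beta_\tau\theta+\sum_J\beta_{\tau J}g_J$ with smooth coefficients, and the last display gives $\beta_\tau(\alpha^0)>0$. Hence there is $R>0$ such that, near $\alpha^0$,
$$g\geqslant0\ \text{ and }\ \gamma_\tau\geqslant0\text{ for at least one }\tau\quad\Longrightarrow\quad\omega\in K,\tag{10}$$
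where
$$K=\Big\{(\theta,g)\ \Big|\ g\geqslant0,\ \ \theta\geqslant-R\sum_Jg_J\Big\}.$$
The form $\ell=\theta+2R\sum_Jg_J$ is positive on $K\setminus\{0\}$.

Define $f_0$ by (1), and take the model problem of Proposition 1. For a small perturbation, Lemma 1 gives a point $x_0$ with $\alpha(x_0)\in M$. Let $\Pi(x)$ be the map $\pi$ of Lemma 3, evaluated at the core normals of $\alpha(x)$. It is a submersion, and $\Pi(x_0)=0$ by (9).

Take $X_0$, and then $\delta$, small enough that all the local statements above apply and that $F$ oscillates by less than $1/2$ on $X_0$. By (5), (6) and (9), all the systems are solvable at $x_0$. Thus $\varphi(x_0)=F(x_0)$.

*Step 3: proof of* A. Let $\Pi(x)\notin W$. By Lemma 3(ii), $D_\tau\leqslant0$ for some $\tau$. If all the systems are solvable, then $g\geqslant0$ and $\gamma_\tau\geqslant0$, so (10) and (2) give the assertion. If one is unsolvable, (7) gives $\varphi(x)\geqslant\varphi(x_0)+1/2$, which suffices after decreasing $\kappa$.

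*Step 4: proof of* B *and* C. The inclusion in $W$ follows from A. For the converse, use $\alpha$ as a coordinate system.

Let $\zeta_1$ be the direction which raises every offset at unit speed and fixes every normal. Then $dg_J(\zeta_1)>0$ for each $J$ of Type I. For small fixed $\eta>0$, the direction $\zeta=-\zeta_0+\eta\zeta_1$ fixes the core normals and satisfies
$$dg(\zeta)>0,\qquad df_0(\zeta)<0$$
at $\alpha^0$. For small $\delta$, the same inequalities hold at $\alpha(x_0)$, with $F$ in place of $f_0$. Hence there is $\kappa_1>0$ such that, for all small $\rho>0$,
$$g>0\qquad\text{and}\qquad F<F(x_0)-\kappa_1\rho\tag{11}$$
on a neighborhood of $\alpha(x_0)+\rho\zeta$. Choose this neighborhood of radius at most $\rho$.

At its center the core normals are those of $\alpha(x_0)$, so they satisfy $\omega_0=0$. By Lemma 3(iii), for every $\xi\in W$ close enough to $0$, this neighborhood contains a point with $\Pi=\xi$ and all $D_\tau>0$. All the systems are solvable at that point, so $\varphi=F$ there. Now (11) proves B. Since these points lie at distance $O(\rho)$ from $x_0$, it also proves C. □

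The next result concerns the optimal value, and includes weakly efficient reactions.

**Theorem 2.** *Let $W\subseteq\operatorname{int}\mathbb R^\nu_+$ be an open semialgebraic set defined over $\mathbb Q$, with $0\in\operatorname{cl}W$. There are a model problem, a closed ball $X_0\subset\Omega$ and numbers $\delta,\kappa>0$ such that every $\delta$-perturbation admits a $C^2$ submersion $\Pi$, defined near $X_0$, with the following properties.*

*For each $\sigma\in\{\mathrm w,\mathrm e,\mathrm p\}$, the infimum $v$ of $\varphi_\sigma$ on $X_0$ is not attained. For $0<\varepsilon<1/2$, the set*
$$\Pi\big(\{x\in X_0\mid\varphi_\sigma(x)<v+\varepsilon\}\big)$$
*is contained in $\{\xi\in W\mid\|\xi\|<\varepsilon/\kappa\}$ and coincides with $W$ near $0$.*

*Proof.* Assume that $W$ is basic. Use only the core, with $\alpha_i^0=(a_i^0,-1)$, and only the systems $(S_{J_\tau})$. Now $\gamma_\tau<0$ near $\alpha^0$. The systems, strict or not, are thus all solvable exactly when $a\in\mathcal A$.

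Apply Lemma 1 with $\omega=\omega_0$, with $K$ the nonnegative orthant, and with $\ell$ the sum of the coordinates. Apply Proposition 1, and choose $\Pi$ and $X_0$ as in the preceding proof.

If $a\notin\mathcal A$, then $\varphi_\sigma\geqslant F(x_0)+1/2$. If $a\in\mathcal A$, then $\Pi\in W$ and $\omega_0>0$, so
$$\varphi_\sigma=F\geqslant F(x_0)+\kappa\|\Pi\|>F(x_0).$$
By Lemma 3(iii), in any neighborhood of $x_0$, the points with $a\in\mathcal A$ project onto all of $W$ near $0$. Since $F$ is continuous, $v=F(x_0)$, and the assertions follow. □

## 4 Optimality Conditions

### 4.1 The Case when the Lower Level is Scalar

For comparison, we first show that the usual generic alternative holds for one criterion.

**Proposition 2.** *Let $r=1$, let the data be $C^\infty$ and satisfy $(H1)$–$(H3)$, and let $f$ be convex in $y$. Replace $C$ by $C+w_1^T$ and $f$ by $f+w_2\cdot y+w_3\cdot x$. For almost every $(w_1,w_2,w_3)$, each $x\in\Omega$ is a strict local minimizer of $\varphi$ or has a descent arc of order $1$.*

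*Proof.* For a feasible basis $B$, let $f_B(x)$ be the value of $f$ at its vertex. Let $R_{B,I}(x)$ list its reduced costs on a set $I$ of nonbasic indices. By parametric transversality, for almost every perturbation, all the $f_B$ are Morse functions, and $0$ is a regular value of all the maps $R_{B,I}$ and $(R_{B,I},f_B-f_{B'})$ with $B\ne B'$.

If $B$ is the only optimal basis at $x$, then $\varphi=f_B$ near $x$, and the alternative is clear.

Otherwise, for each optimal $B$, let $I$ index its zero reduced costs. Near $x$, the manifold $Z=\{R_{B,I}=0\}$ is the set where the whole optimal face stays optimal, so it does not depend on $B$. Along the nonempty open cone $\{dR_{B,I}>0\}$, whose closure contains $T_xZ$, the basis $B$ becomes uniquely optimal.

If $f_B(x)<\varphi(x)$ for some optimal $B$, any direction in its cone gives the required arc. If not, take two optimal bases $B\neq B'$. Then $f_B(x)=f_{B'}(x)$, so $d(f_B-f_{B'})\ne0$ on $T_xZ$. One of the two functions therefore has a negative derivative in some direction of its cone. □

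### 4.2 The Case of Nine Criteria

The problems in the next statement form open sets. They cannot be excluded by restricting attention to any dense class of data.

**Corollary 1.** *Let $N\geqslant1$.*

(i) *There is a model problem such that each sufficiently small perturbation has a point $x_0$ which is not a local minimizer of $\varphi$ and has no descent arc of order $N$. The growth inequality in Theorem 1 holds on all but a fraction $O(\rho^N)$ of the ball of radius $\rho$ about $x_0$.*

(ii) *There are a model problem and a closed ball $X_0$ such that, for each sufficiently small perturbation and each $\sigma$, the $\varepsilon$-optimal decisions in $X_0$ have volume $O(\varepsilon^N)$.*

*Proof.* Take $W=\{\xi_1>0,\ 0<\xi_2<\xi_1^{N+1}\}$.

In Theorem 1, a point $x$ violating the growth inequality has $|\Pi_2(x)|=O(\|x-x_0\|^{N+1})$. It therefore lies within $O(\|x-x_0\|^{N+1})$ of the hypersurface $\{\Pi_2=0\}$. This gives the volume estimate. It also shows that any descending arc $x_0+O(s)$ can be moved by $O(s^{N+1})$ into that hypersurface, where $\varphi\geqslant\varphi(x_0)$. This proves (i).

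For (ii), use Theorem 2. The part of $W$ within distance $\varepsilon/\kappa$ of $0$ has area $O(\varepsilon^{N+2})$. Since $\Pi$ is a submersion and $X_0$ is compact, its inverse image in $X_0$ has volume $O(\varepsilon^{N+2})$. □

Recall that deciding the solvability of a system of strict polynomial inequalities with integer coefficients is $\exists\mathbb R$-complete [11]. The complementary class $\forall\mathbb R$ contains coNP.

**Corollary 2.** *Deciding whether $0$ is a local minimizer of $\varphi$ for a model problem is $\forall\mathbb R$-hard. This remains true under the promise that, if $0$ is a local minimizer, every sufficiently small perturbation has a nearby local minimizer with uniform quadratic growth.*

*Proof.* Given a strict system, homogenize its polynomials to positive degree with a new variable $\xi_0>0$. The resulting set $W$ is a cone, so $0\notin\operatorname{cl}W$ exactly when the system is unsolvable. By Theorem 1, it remains to check that the rational data $A,b,C,f_0,\ell_P$ can be computed in polynomial time. The function $\psi$ is fixed.

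Lemma 2 uses a bounded number of vectors per arithmetic operation, and rational constants are built from their binary expansions. The initial positions of the points in step (d) have polynomial length. Each auxiliary choice avoids polynomially many algebraic conditions of bounded degree in bounded dimension. The choices in (a)–(c) do not affect the positions in (d), so lengths do not accumulate. Lemma 2 is used twice, and Lemma 3 increases the size by a constant factor.

The functions $\theta$, $g_J$ and $\gamma_\tau$ are rational of bounded degree in boundedly many variables. Thus $R$ and $\Lambda$ are obtained from their derivatives by linear algebra.

Proposition 1 takes place in dimension $12$, where all vertices can be enumerated in polynomial time. Its generic change of constants may be taken to be $(\eta,\eta^2,\dots,\eta^p)$, with $\eta>0$ sufficiently small and of polynomial length. □

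**Remark 2.** The abstract condition $\liminf_{x\to x_0}(\varphi(x)-\varphi(x_0))/\|x-x_0\|\geqslant0$, which is the pessimistic counterpart of the contingent condition in [3], is of course still necessary. Theorem 1 shows that it is equivalent, at the points constructed above, to $0\notin\operatorname{cl}W$. Any exact tableau form of this condition must therefore decide whether an arbitrary system of strict polynomial inequalities has solutions near the origin, even if it is only required to hold for generic data.

**Remark 3.** The number nine comes from the moment curve in (8) and is not claimed to be minimal. The cases $2\leqslant r\leqslant8$, and the case of an upper level objective linear in $y$, are not settled here.
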